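# Sharp Regret Exponents for Bayesian Nonparametric Calibration and Combination of Normal Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassetti, Casarin and Ravazzolo calibrate and combine predictive distributions with a Dirichlet process mixture of beta transformed linear pools, and prove weak posterior consistency. We study how fast this method learns when the observations are i.i.d. and the experts issue fixed normal forecasts. Suppose the truth is normal with variance $s_0^2$ and the largest expert variance is $s_+^2\le s_0^2$. Under their gamma prior on the beta precision, the cumulative logarithmic regret after $n$ observations is $n^{\gamma+o(1)}$, with $\gamma=s_0^2/(s_0^2+s_+^2)$, if the true mean lies outside the range of the experts' means, however slightly. It is at most $n^{o(1)}$ if the true mean lies inside that range. The lower bound holds for every random mixing measure with the same prior mean. For each $d>2$ we also construct an analytic density, covered by the consistency theorem and with tails of the same order as Student's $t_d$, at which the regret has exact order $n(\log n)^{-d/2}$. A polynomially tailed prior on the precision gives regret at most $n^{o(1)}$ at every finite normal mixture.

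## 1 Introduction

A forecaster who receives predictive distributions from several experts has two tasks: to merge them, and to correct the errors they share. The linear pool of Stone (1961) does only the first. Ranjan and Gneiting (2010) and Gneiting and Ranjan (2013) address both by passing the pool through a beta distribution function, with the aim of making the probability integral transform (PIT) uniform. Bassetti, Casarin and Ravazzolo (2018), henceforth BCR, replace the single transform by a Dirichlet process mixture in which each component has its own pooling weights. Finite versions of the model have been applied to influenza forecasting (Wattanachit et al., 2022).

The theoretical support for the method is weak posterior consistency. For i.i.d. observations and normal experts, the theorem of BCR covers normal densities, normal mixtures and Student densities with more than two degrees of freedom, whether or not the truth is among the experts. It gives no rate, and so it cannot distinguish a good panel of experts from a poor one.

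Rates for beta mixtures on the unit interval were obtained by Ghosal (2001) and Kruijer and van der Vaart (2008). The closest result is that of Rousseau (2010), who proves adaptive, nearly minimax rates for Hölder densities that are positive, or vanish to integer order, at the endpoints. This assumption fails for the density of the PIT as soon as a normal truth is forecast by a different normal distribution. Ghosal, Roy and Tang (2008) allow unbounded densities and prove consistency without rates. Li, Lin and Dunson (2019) study the separate question of whether kernel mixtures recover a tail index. We know of no earlier upper or lower rate for the BCR model.

In this paper we find exact rates in the setting of BCR's i.i.d. examples. For a normal truth and normal experts that are no wider than it, there is a dichotomy. If the experts' means bracket the true mean, learning is nearly parametric. Otherwise the cumulative regret is at least $n^{1/2-o(1)}$, with an exponent that depends on a variance ratio and not on the size of the bias. With heavy tails, the calibration error can decrease only logarithmically. Hence no polynomial rate can be added to the consistency theorem under its hypotheses.

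The obstruction lies in the tails. Where all the experts' tail probabilities are far below $1/V$, a beta component with precision at most $V$ can essentially only raise the pooled survival function to a power. Powers and mixtures preserve log-convexity, as in the classical theory of decreasing failure rates (Proschan, 1963). A normal truth whose mean exceeds those of all the experts has a strictly log-concave tail on a scale on which theirs are log-convex. It can therefore be fitted only up to about the experts' $1/V$ quantile, while the gamma prior charges about $V$ for that precision. The fast rate under bracketing comes from an exact representation of one normal distribution as a beta mixture over another.

Section 2 describes the model, and Section 3 the priors and performance measures. Section 4 states the results and gives examples. Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow the references.

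## 2 Beta mixtures of normal forecasts

The experts are fixed distributions $F_m=\mathcal N(a_m,s_m^2)$, $m=1,\dots,M$, with densities $f_m$. We put $s_+=\max_m s_m$ and write $\bar F=1-F$ for any distribution function. For $\omega$ in the unit simplex, let $H(y|\omega)=\sum_m\omega_mF_m(y)$ and $h(y|\omega)=\sum_m\omega_mf_m(y)$. With $b_{\alpha,\beta}$ the beta density, the BCR model is

$$f_G(y)=\int K(y;\theta)\,G(d\theta),\qquad K(y;\theta)=b_{\alpha,\beta}\big(H(y|\omega)\big)\,h(y|\omega),$$

where $\theta=(\alpha,\beta,\omega)$. We call $\nu=\alpha+\beta$ the precision and put $\mu=\alpha/\nu$.

The observations $y_1,y_2,\dots$ are i.i.d. with a positive density $f_0$ and distribution function $F_0$. Two positions of a normal distribution $\mathcal N(a,s^2)$ relative to the experts will matter.

- It is **bracketed** if there are experts $m,m'$, possibly equal, with $a_m\le a\le a_{m'}$ and $s_m,s_{m'}\le s$.
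- It is **exposed** if $a\ge\max_m a_m$ or $a\le\min_m a_m$, and moreover every expert with $a_m=a$ has $s_m>s$.

The first term is borrowed from the study of point forecasts (Larrick and Soll, 2006). The two cases exclude each other, and a mean strictly outside the range of the $a_m$ always gives the second. They cover all possibilities if $s_+\le s$, or if the experts have a common mean, in particular if $M=1$.

## 3 Priors and predictive performance

For $\kappa\ge0$, let $\mathrm{DP}_\kappa$ denote a Dirichlet process prior $DP(\psi,G_0)$ for $G$ with the following base measure. The variables $\mu,\nu,\omega$ are independent, $\mu$ is beta and $\omega$ is Dirichlet. If $\kappa>0$, then $\nu^\kappa$ is gamma. If $\kappa=0$, then $\nu/(1+\nu)$ is beta, so $\nu$ has a polynomial tail. All hyperparameters are arbitrary fixed positive numbers. The prior of BCR is $\mathrm{DP}_1$.

Our lower bounds on regret apply to any prior $\Pi$ for $G$ such that, for some $\kappa,c,C>0$,

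$$\int G(\nu>V)\,\Pi(dG)\le Ce^{-cV^\kappa}\qquad\text{for all }V\ge1.\tag{$\mathrm T_\kappa$}$$

This condition involves only the prior mean of $G$. With the base measure of BCR, $(\mathrm T_1)$ holds for finite mixtures, for a random concentration parameter, for Pitman–Yor processes and for pooling weights shared across components. It also holds for Bernstein polynomial priors with geometric or Poisson degree.

Let $\Pi_n$ be the posterior after $n$ observations and $\hat G_n$ the posterior mean of $G$. The predictive density is $\hat f_n=f_{\hat G_n}$, with distribution function $\hat F_n$. We measure accuracy by the expected cumulative regret in the logarithmic score,

$$R_n=\sum_{t=0}^{n-1}E\,KL(f_0,\hat f_t),$$

and by the Hellinger distance, $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We measure miscalibration by

$$D_n=\sup_{0<u<1}\big|P\{\hat F_n(y_{n+1})\le u\mid y_1,\dots,y_n\}-u\big|=\sup_y|\hat F_n(y)-F_0(y)|.$$

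For comparison, the empirical distribution function estimates $F_0$ with uniform error $O_P(n^{-1/2})$.

With normal experts, the i.i.d. consistency theorem of BCR applies to $\mathrm{DP}_\kappa$ whenever $f_0$ is bounded, continuous and has finite variance. All true densities below have these properties.

## 4 Posterior rates

### 4.1 Results for normal mixtures

Let $f_0$ be a finite mixture of normal densities, and let $s_0$ be the largest standard deviation of its components. Define

$$\gamma=\frac{\kappa s_0^2}{\kappa s_0^2+s_+^2}.$$

**Theorem 4.1.** *Let $\kappa>0$. Suppose that some component of $f_0$ with standard deviation $s_0$ is exposed.*

*(i) Every prior satisfying $(\mathrm T_\kappa)$ has $R_n\ge n^{\gamma-o(1)}$.*

*(ii) Under $\mathrm{DP}_\kappa$ we have $R_n=n^{\gamma+o(1)}$. For every $\varepsilon>0$,*

$$\Pi_n\big\{n^{\gamma-1-\varepsilon}\le d_H^2(f_G,f_0)\le n^{\gamma-1+\varepsilon}\big\}\to1\quad\text{in probability},$$

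*and $P(D_n\ge n^{\gamma-1-\varepsilon})\to1$.*

Thus the Dirichlet process attains the best exponent allowed by its base measure. An improvement requires different experts or a different base measure, and the next theorem shows that either can suffice.

**Theorem 4.2.** *Let the prior be $\mathrm{DP}_\kappa$. Suppose that every component of $f_0$ is bracketed, or that $\kappa=0$. Then $R_n\le n^{o(1)}$. For every $\varepsilon>0$,*

$$\Pi_n\{d_H(f_G,f_0)\le n^{-1/2+\varepsilon}\}\to1\quad\text{in probability},$$

*and $P(D_n\le n^{-1/2+\varepsilon})\to1$.*

The proofs are given in Section S4. Together, the theorems yield the dichotomy.

**Corollary 4.1.** *Let $F_0=\mathcal N(a_0,s_0^2)$ and use the BCR prior $\mathrm{DP}_1$. Suppose that $s_+\le s_0$ or that the experts have a common mean. Then*

$$\lim_{n\to\infty}\frac{\log(1+R_n)}{\log n}=\begin{cases}0&\text{if }F_0\text{ is bracketed},\\[2pt] \dfrac{s_0^2}{s_0^2+s_+^2}&\text{otherwise.}\end{cases}$$

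The bracketed case rests on the following identity, proved in Section S2. It says that a normal distribution is a mixture of proportional hazards transforms of any normal distribution with no smaller mean and no larger variance.

**Proposition 4.1.** *Let $f$ be the density of $\mathcal N(a,s^2)$, with $a\le a_m$ and $s\ge s_m$. There is a positive measure $\rho$ on $[s_m^2/s^2,\infty)$ such that*

$$f(y)=f_m(y)\int\bar F_m(y)^{\beta-1}\rho(d\beta),\qquad\int\beta^{-1}\rho(d\beta)=1.$$

*If instead $a\ge a_m$ and $s\ge s_m$, the same holds with $F_m$ in place of $\bar F_m$.*

In this representation, large values of $\beta$ are needed only for the left tail. An expert to the right of the truth therefore supplies the right tail at little prior cost, and an expert to the left supplies the left tail.

**Example 4.1 (One biased expert, then two).** Let $F_0=\mathcal N(0,1)$ and use $\mathrm{DP}_1$. With the single expert $\mathcal N(b,1)$, $b>0$, the regret is $n^{1/2+o(1)}$ and the Hellinger rate is $n^{-1/4+o(1)}$, however small $b$ is. Adding further unit-variance experts with positive means does not change these exponents. Adding $\mathcal N(-b',1)$, however large $b'>0$ is, reduces the regret to at most $n^{o(1)}$.

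**Example 4.2 (A biased and underdispersed ensemble).** Let the truth be normal, with mean outside the range of the $a_m$ and with $s_0=2s_+$. Under $\mathrm{DP}_1$, the regret is $n^{4/5+o(1)}$, and $D_n\ge n^{-1/5-\varepsilon}$ with probability tending to one. The Kolmogorov distance from uniformity of the in-sample PITs $\hat F_n(y_1),\dots,\hat F_n(y_n)$ is at least $D_n-O_P(n^{-1/2})$. The usual Kolmogorov–Smirnov test therefore rejects their uniformity with probability tending to one. The same conclusion holds for every $s_0>s_+$.

**Example 4.3 (A trimodal truth).** The first simulation design of BCR has experts $\mathcal N(-1,1)$ and $\mathcal N(2,1)$. The truth mixes three normals with means $-2,0,2$ and variance $1/4$. The component with mean $-2$ is exposed, so the regret under $\mathrm{DP}_1$ is $n^{1/5+o(1)}$.

### 4.2 Results for heavy tails

For $d>2$, consider the density

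$$f_0(y)\propto(1+y^2)^{-(d+1)/2}\big\{2+\cos\big(2d\log(1+y^2)\big)\big\}.\tag{1}$$

It is real analytic, and its ratio to the Student density with $d$ degrees of freedom is bounded away from zero and infinity.

**Theorem 4.3.** *Let $f_0$ be given by (1), let the normal experts be arbitrary, and let $\kappa>0$.*

*(i) For every prior satisfying $(\mathrm T_\kappa)$ there is $c>0$ such that $R_n\ge cn(\log n)^{-d/2}$ for all large $n$.*

*(ii) Under $\mathrm{DP}_\kappa$ we have $R_n\asymp n(\log n)^{-d/2}$, and $P\{D_n\ge c(\log n)^{-d/2}\}\to1$ for some $c>0$.*

The proof is given in Section S4. Since $d$ can be arbitrarily close to $2$, the hypotheses of the BCR consistency theorem do not imply a calibration rate $(\log n)^{-b}$ for any $b>1$.

## 5 Discussion

Consistency is insensitive to which normal experts are combined, but the rate of learning is not. Nonparametric calibration removes a bias shared by all the experts only slowly, whereas a poor expert on the other side of the truth can remove the polynomial loss entirely. For finite normal mixtures, a polynomial tail for the precision has the same effect without any change to the panel. Rousseau's (2010) parameterization also falls outside $(\mathrm T_\kappa)$, because its precision grows as the beta mean approaches an endpoint.

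The results transfer to time series $y_t=m_t+\sigma_te_t$ with i.i.d. innovations, provided all experts use the correct predictable $m_t$ and $\sigma_t$ and differ only in their normal laws for $e_t$. The posterior is then the one based on the innovations.

The results are asymptotic for a fixed truth and are not uniform as the bias tends to zero. Two questions remain open. First, Theorems 4.1 and 4.3 bound $D_n$ only from below. Second, some configurations fall under neither Theorem 4.1 nor Theorem 4.2, such as a normal truth lying strictly between two wider experts when $\kappa>0$. For these we prove $R_n\le n^{\gamma+o(1)}$ under $\mathrm{DP}_\kappa$, but do not determine the exponent.

---

# Supplementary Materials

The positive constants $c,C$ may change from line to line. They may depend on $f_0$, the experts, the prior and fixed auxiliary parameters, but not on $n$ or $V$. The beta function is denoted by $\mathrm B$, and the standard normal density and distribution function by $\varphi$ and $\Phi$.

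Put $Z_n=\int\prod_{t\le n}\{f_G(y_t)/f_0(y_t)\}\,\Pi(dG)$. By the chain rule, $R_n=-E\log Z_n$, and $R_n$ is nondecreasing. Since $E(\log Z_t)_+\le EZ_t=1$, Markov's inequality gives

$$P(Z_t<e^{-x})\le(R_n+1)/x,\qquad t\le n,\ x>0.\tag{S1}$$

For any set $\mathcal B$ of mixing measures, Jensen's inequality gives the standard bound (Barron, 1998)

$$R_n\le n\sup_{G\in\mathcal B}KL(f_0,f_G)-\log\Pi(\mathcal B).\tag{S2}$$

## S1 Lemmas for the lower bounds

We first show that the posterior cannot use large precisions. Deriving lower bounds from sets of very small prior mass is the approach of Castillo (2008).

**Lemma S1.** *Under $(\mathrm T_\kappa)$, for $t\le n$ and $V\ge1$,*

$$P\{\hat G_t(\nu>V)>n^{-3}\}\le C(R_n+1)V^{-\kappa}+Cn^3e^{-cV^\kappa}.$$

*Proof.* By Fubini's theorem, $E\{Z_t\hat G_t(\nu>V)\}=\int G(\nu>V)\,\Pi(dG)\le Ce^{-c_1V^\kappa}$ for some $c_1>0$. Apply (S1) with $x=c_1V^\kappa/2$, and use Markov's inequality on the event $\{Z_t\ge e^{-x}\}$. ∎

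**Lemma S2.** *Let $y_1<y_2<y_3$, $0<\eta\le1$ and $V\ge1$ satisfy*

- *(a) $\bar F_m(y_2)\le\{\bar F_m(y_1)\bar F_m(y_3)\}^{1/2}$ for $m=1,\dots,M$;*
- *(b) $\bar F_0(y_2)\ge e^\eta\{\bar F_0(y_1)\bar F_0(y_3)\}^{1/2}$;*
- *(c) $8V\max_{1\le m\le M}\bar F_m(y_1)\le\eta$.*

*Put $p=\bar F_0(y_3)$. Then every $G$ with $G(\nu>V)\le p\eta/12$ satisfies*

$$\sup_y|F_G(y)-F_0(y)|\ge p\eta/8,\qquad d_H^2(f_G,f_0)\ge p\eta^2/300.$$

*Proof.* Fix $\theta$ with $\nu\le V$ and let $S_i=1-H(y_i|\omega)$. By (a) and the Cauchy–Schwarz inequality, $S_2\le(S_1S_3)^{1/2}$. The survival function of the kernel is

$$\bar K(y_i)=\frac1{\mathrm B(\alpha,\beta)}\int_0^{S_i}t^{\beta-1}(1-t)^{\alpha-1}dt.$$

By (c), $|(\alpha-1)\log(1-t)|\le2VS_1\le\eta/4$ on the range of integration. So $\bar K(y_i)$ is within a factor $e^{\eta/4}$ of $S_i^\beta/\{\beta\mathrm B(\alpha,\beta)\}$, and

$$\bar K(y_2)\le e^{\eta/2}\{\bar K(y_1)\bar K(y_3)\}^{1/2}.$$

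Integrating over $\theta$ and using Cauchy–Schwarz again,

$$\bar F_G(y_2)\le e^{\eta/2}\{\bar F_G(y_1)\bar F_G(y_3)\}^{1/2}+p\eta/12.$$

Let $\vartheta=\max_i|\bar F_G(y_i)/\bar F_0(y_i)-1|$. Divide by $\bar F_0(y_2)\ge p$, and use (b) and $e^{-\eta/2}\le1-\eta/3$. This gives

$$1-\vartheta\le(1-\eta/3)(1+\vartheta)+\eta/12\le1+\vartheta-\eta/4.$$

Hence $\vartheta\ge\eta/8$, which proves the first claim. For the index $i$ attaining the maximum,

$$d_H^2(f_G,f_0)\ge\big\{\bar F_G(y_i)^{1/2}-\bar F_0(y_i)^{1/2}\big\}^2\ge p\big(\sqrt{1+\eta/8}-1\big)^2\ge p\eta^2/300.\qquad∎$$

The three points will be equally spaced on the cumulative hazard scale of an auxiliary normal distribution.

**Lemma S3.** *Let $F=\mathcal N(a,s^2)$ and $F_*=\mathcal N(a_*,s_*^2)$. Regard $\log\bar F(y)$ as a function of $x=-\log\bar F_*(y)$. For large $x$, this function is convex if $a<a_*$, or if $a=a_*$ and $s>s_*$. If $a=a_*$ and $s<s_*$, its second derivative is at most $-c/x^2$ for large $x$.*

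*Proof.* Let $\Lambda$ and $\Lambda_*$ be the two hazard rates. Since $dx/dy=\Lambda_*$,

$$\frac{d^2}{dx^2}\log\bar F=-\frac{\Lambda}{\Lambda_*^2}\big\{(\log\Lambda)'-(\log\Lambda_*)'\big\},$$

where primes denote derivatives in $y$. The logarithmic derivative of the standard normal hazard at $z$ is $\varphi(z)/\bar\Phi(z)-z$. By the expansion of Mills' ratio, this equals $z^{-1}-2z^{-3}+O(z^{-5})$. Therefore

$$(\log\Lambda)'=\frac1{y-a}-\frac{2s^2}{(y-a)^3}+O(y^{-5}).$$

The term in braces is thus $(a-a_*)y^{-2}+O(y^{-3})$. When $a=a_*$, it is $2(s_*^2-s^2)y^{-3}+O(y^{-4})$. Finally, $\Lambda/\Lambda_*^2\asymp1/y$ and $x\sim y^2/(2s_*^2)$. ∎

## S2 Approximation by beta mixtures

A *$(J,V)$-mixture* is a nonnegative linear combination of at most $J$ functions $b_{\alpha,\beta}(F_m)f_m$ with $c_0\le\alpha,\beta\le V$. The expert may vary between terms, and the total mass need not be one. The constant $c_0\in(0,1]$ is fixed in each application.

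The first lemma uses moment matching, as in Ghosal and van der Vaart (2001).

**Lemma S4.** *Let $\rho$ be a finite positive measure on $[b,V]$, with $b>0$, and let $J\ge1$ be an integer. There is a positive measure $\rho'$ on $[b,V]$ with at most $J\{1+\log_2(V/b)\}$ atoms such that*

$$\sup_{0<z\le1}\Big|\int z^\beta(\rho-\rho')(d\beta)\Big|\le2^{-J}\rho([b,V]).$$

*Proof.* Split $[b,V]$ into blocks contained in intervals $[v,2v]$, $v=2^ib$. On each block, Carathéodory's theorem provides a positive measure with at most $J$ atoms that has the same moments of orders $0,\dots,J-1$ as $\rho$. With $z=e^{-\ell}$,

$$z^\beta=e^{-2v\ell}\sum_{j\ge0}\frac{\{(2v-\beta)\ell\}^j}{j!}.$$

The terms with $j<J$ have equal integrals under the two measures. The sum of the other terms lies between $0$ and $2^{-J}e^{-2v\ell}\sum_j(2v\ell)^j/j!=2^{-J}$. ∎

Call a positive smooth function $f$ on $\mathbb R$ *regular* if each ratio $|f^{(j)}|/f$ is bounded by a polynomial in $|y|$. Equivalently, each derivative of $\log f$ is polynomially bounded. Sums, products and real powers of regular functions are regular, and so are $\varphi$, $\Phi$ and $\bar\Phi$.

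The next proof uses the negative binomial weights of Meyer-König and Zeller (1960). As in Rousseau (2010), the coefficients are corrected to remove the smoothing bias. Here the correction comes from an exact inversion formula.

**Lemma S5.** *Fix an expert $m$. Let $f$ be regular, with $\log f(y)=-\lambda_\pm y^2/(2s_m^2)+O(|y|)$ as $y\to\pm\infty$, where $\lambda=\min(\lambda_-,\lambda_+)>0$. For each $\delta\in(0,1)$ and all large $V$, there is a $(V^{3\delta},V^{1+2\delta})$-mixture $g$ with $\|f-g\|_1\le V^{-\lambda+\delta}$.*

*Proof.* After an affine change of variable, $F_m=\Phi$. Put $u=\Phi(y)$ and define $q$ by

$$f(y)/\varphi(y)=u^{\lambda_--1}(1-u)^{\lambda_+-1}q(u).$$

Call an error *negligible* if it is $O(V^{-A})$ for every $A$.

*Step 1: localization.* We have $\log q=O(1+|y|)$. On $[1/(eV),1-1/(eV)]$ we have $|y|=O(\sqrt{\log V})$, so both $q$ and $1/q$ are at most $V^{o(1)}$ there. As functions of $y$, both $q$ and $\Phi/\varphi$ are regular, and $\Phi/\varphi$ is bounded for $u\le2/3$. Since $d/d\log u=(\Phi/\varphi)\,d/dy$, each derivative of $x\mapsto q(e^x)$ is bounded by $V^{o(1)}$ for $1/(eV)\le e^x\le2/3$.

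Let $k=\lceil V^\delta\rceil$ and $\zeta=k^{-1/2}$. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1=0$ on $(-\infty,-1]$ and $\chi_1=1$ on $[0,\infty)$;
- $\chi_2=0$ on $[2/3,1]$ and $\chi_2(u)+\chi_2(1-u)=1$.

For $x<0$ set

$$r(x)=\chi_1(x+\log V)\,\chi_2(e^x)\,\{q(e^x)-2\zeta\},$$

and set $r(x)=0$ otherwise. Define $\tilde r$ in the same way from $u\mapsto q(1-u)$. For large $V$ both functions are nonnegative, and

$$q(u)=\{\zeta+r(\log u)\}+\{\zeta+\tilde r(\log(1-u))\},\qquad 1/V\le u\le1-1/V.\tag{S3}$$

The function $r$ is smooth, with support of length $O(\log V)$. Write $r(x)=\int\hat r(\tau)e^{-i\tau x}d\tau$. Integration by parts gives $|\hat r(\tau)|\le V^{o(1)}(1+|\tau|)^{-j}$ for every fixed $j$. In particular, the frequencies $|\tau|>\sqrt k$ make a negligible contribution.

*Step 2: inversion with nonnegative coefficients.* For $j\ge0$ let

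$$\pi_j(u)=\binom{k+j-1}{j}u^k(1-u)^j,\qquad Q_j(\tau)=\prod_{l=0}^{j-1}\Big(1+\frac{i\tau}{k+l}\Big).$$

The binomial series for $u^{-k-i\tau}$ in powers of $1-u$ gives

$$\sum_j\pi_j(u)Q_j(\tau)=u^{-i\tau}.$$

Put $\sigma_j=\sum_{l<j}(k+l)^{-1}$. Since $\sum_{l\ge0}(k+l)^{-2}\le2/k$, we have $Q_j(\tau)=e^{i\tau\sigma_j}\{1+O(\tau^2/k)\}$, uniformly in $j$ and in $|\tau|\le\sqrt k$. The real numbers

$$c_j^*=\zeta+\int_{|\tau|\le\sqrt k}\hat r(\tau)Q_j(\tau)\,d\tau$$

therefore satisfy $c_j^*=\zeta+r(-\sigma_j)+O(V^{o(1)}/k)$, uniformly in $j$. The error is smaller than $\zeta$ for large $V$, so $0\le c_j^*\le V^{o(1)}$. Moreover, $\sum_jc_j^*\pi_j(u)$ equals $\zeta+r(\log u)$ up to a negligible error, uniformly on $(0,1)$.

*Step 3: reduction of the number of terms.* Discard the terms with $j>N=\lceil2kV\rceil$. For $u\ge1/V$, Chernoff's bound gives

$$\sum_{j>N}\pi_j(u)\le P\{\mathrm{Bin}(N,u)<k\}\le e^{-k/4},$$

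so the change is negligible there. The truncated sum lies in $[0,V^{o(1)}]$ on all of $(0,1)$.

Keep the term $j=0$. The others sum to $u^k\int(1-u)^\beta\rho(d\beta)$, where $\rho$ is a positive measure on $[1,N]$ of mass at most $V^{o(1)}(k+N)^k$. Lemma S4 with $J=k^2$ replaces $\rho$ by a measure with $O(k^2\log V)$ atoms. The uniform error is at most $2^{-k^2}e^{O(k\log V)}$, which is negligible.

Treat the second term of (S3) symmetrically and add the results. We obtain a function $\tilde q$ with $0\le\tilde q\le V^{o(1)}$ on $(0,1)$ and $\tilde q-q$ negligible on $[1/V,1-1/V]$. Then

$$g=\varphi\,u^{\lambda_--1}(1-u)^{\lambda_+-1}\tilde q(u)$$

is a $(V^{3\delta},V^{1+2\delta})$-mixture with $c_0=\min(1,\lambda)$. On $\{1/V\le u\le1-1/V\}$ its $L^1$ distance from $f$ is negligible. On the complement, both $f$ and $g$ have mass at most $V^{-\lambda+o(1)}$. ∎

The connection between mixtures of $b_{1,\beta}$ and complete monotonicity appears in Ghosal, Roy and Tang (2008). To prove Proposition 4.1 we verify complete monotonicity for a pair of normal laws.

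**Proof of Proposition 4.1.** Standardize so that $F_m=\Phi$ and $f$ is the density of $\mathcal N(-b,1/\lambda)$, with $b\ge0$ and $\lambda=s_m^2/s^2\le1$. Put

$$\ell=-\log\bar\Phi(y),\qquad I_j=\int_0^\infty t^je^{-yt-t^2/2}\,dt.$$

Then $dy/d\ell=\bar\Phi/\varphi=I_0$, and so $-dI_j/d\ell=I_0I_{j+1}$. Since $\varphi=e^{-\ell}/I_0$, the density of $\ell$ under $f$ is

$$f(y)I_0=Ce^{-\lambda\ell}L,\qquad L=I_0^{1-\lambda}e^{-\lambda by}.$$

Differentiation gives

$$-dL/d\ell=L\,\{(1-\lambda)I_1+\lambda bI_0\}.$$

By induction, $(-d/d\ell)^jL$ is $L$ times a polynomial in $I_0,I_1,\dots$ with nonnegative coefficients. It is therefore nonnegative on $(0,\infty)$ for every $j\ge0$. By Bernstein's theorem (Feller, 1971, Section XIII.4), such a function is the Laplace transform of a positive measure on $[0,\infty)$. Hence $f(y)I_0=\int e^{-\beta\ell}\rho(d\beta)$ with $\rho$ supported on $[\lambda,\infty)$. This is the stated identity. Integrating it gives $\int\beta^{-1}d\rho=1$, and the last assertion follows by reflection. ∎

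**Lemma S6.** *Let $f$ be a bracketed normal density. For every $\varepsilon>0$ and all large $n$, there is an $(n^\varepsilon,n^\varepsilon)$-mixture $g$ with $\|f-g\|_1\le C/n$.*

*Proof.* Let $f$ have mean $a$ and variance $s^2$. Denote the bracketing experts, which may coincide, by $F_1,F_2$, with $a_1\le a\le a_2$. For fixed integers $k$ and $N\ge2k$, put

$$A_1(y)=P\{\mathrm{Bin}(N,F_1(y))<k\},\qquad A_2(y)=P\{\mathrm{Bin}(N,\bar F_2(y))<k\},$$

and $W=1-A_1-A_2$. We approximate $fW$, $fA_2$ and $fA_1$ separately.

*The part $fW$.* For $y\ge0$ we have

$$\bar F_2^k\le1-A_2\le N^k\bar F_2^k,\qquad A_1\le kN^k\bar F_1^{N-k+1}.$$

On this half-line, $\bar F_2\ge\bar F_1^{\,C}$ for some $C$, and $\bar F_1\le\bar F_1(0)<1$. Given $k$, we can therefore choose $N$ so large that $kN^k\bar F_1^{N-k+1}\le\bar F_2^k/2$ for all $y\ge0$. We also require the reflected inequality for $y\le0$. Then $W>0$, with $W\asymp\bar F_2^k$ for $y\ge0$ and $W\asymp F_1^k$ for $y\le0$.

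The function $1-A_2$ is a polynomial in $\bar F_2$ divisible by $\bar F_2^k$, and $A_1$ is a polynomial in $\bar F_1$ divisible by $\bar F_1^{N-k+1}$. So for $y\ge0$, each derivative of $W$ is bounded by a polynomial times $W$. The same holds for $y\le0$, and $W$ is regular.

Lemma S5 now applies to $fW$ and expert $1$, with $\lambda\ge k\min(1,s_1^2/s_2^2)$. For $k$ large enough that $\lambda\ge1$, take $\delta=1/2$ and $V=n^{2/\lambda}$. We obtain an $(n^{3/\lambda},n^{4/\lambda})$-mixture within $1/n$ of $fW$.

*The parts $fA_2$ and $fA_1$.* Put $u=F_2(y)$ and $\lambda_0=s_2^2/s^2$. By Proposition 4.1,

$$fA_2=f_2\sum_{j<k}\binom Nj u^{N-j}(1-u)^j\int_{[\lambda_0,\infty)}(1-u)^{\beta-1}\rho(d\beta).$$

Since $N-j\ge k$, the part with $\beta>n^{1/k}$ has total mass at most

$$C\int_{\beta>n^{1/k}}\mathrm B(k+1,\beta)\,d\rho\le C\int_{\beta>n^{1/k}}\beta^{-k-1}d\rho\le C/n.$$

The rest of $\rho$ has mass at most $n^{1/k}$. Factor out the integrable function $(1-u)^{\lambda_0/2-1}$, and apply Lemma S4 to the exponents $\beta-\lambda_0/2$ with $J=\lceil2\log_2n\rceil$. This gives a $(C\log^2n,\,Cn^{1/k})$-mixture within $C/n$ of $fA_2$. The part $fA_1$ is handled by reflection.

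Adding the three approximations and taking $k$ large proves the lemma. ∎

## S3 Prior mass and contraction

Throughout this section the prior is $\mathrm{DP}_\kappa$, with $\kappa\ge0$. We use the representation $G=\sum_lw_l\delta_{\theta_l}$ of Sethuraman (1994), in which $w_l=v_l\prod_{j<l}(1-v_j)$ and all the variables $v_l\sim\mathrm{Beta}(1,\psi)$ and $\theta_l\sim G_0$ are independent.

We need two facts about the kernel. First, if $U\sim b_{\alpha,\beta}$, then $\mathrm{Var}(\log U)\le\sum_{j\ge0}(\alpha+j)^{-2}\le\alpha^{-2}+\alpha^{-1}$. Hence

$$\|\partial K/\partial\log\alpha\|_1\le\sqrt{1+\alpha},\qquad\|\partial K/\partial\log\beta\|_1\le\sqrt{1+\beta}.\tag{S4}$$

Second, for $i\ge0$ let $\Theta_i=\{\theta:4^{-i}/2\le\alpha,\beta\le4^{-i}\}$. Then $G_0(\Theta_i)\ge e^{-C(i+1)}$. Uniformly in $\omega$,

$$H(1-H)\ge ce^{-Cy^2},\qquad\frac h{H(1-H)}\ge\min_m\frac{f_m}{F_m}+\min_m\frac{f_m}{\bar F_m}\ge c(1+|y|).$$

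Also $1/\mathrm B(\alpha,\beta)\ge c4^{-i}$ on $\Theta_i$. So every $\theta\in\Theta_i$ satisfies

$$K(y;\theta)\ge\underline K_i(y):=c\,4^{-i}(1+|y|)\exp(-C4^{-i}y^2),\tag{S5}$$

with constants independent of $i$.

**Lemma S7.** *Fix $C_0$. Let $g$ be a $(J,V)$-mixture with $\int g\le1$, $J\le n$ and $1\le V\le n^{C_0}$. Let $\epsilon_i\ge0$, for $0\le i\le\log_2n$, have sum $\epsilon<1$. For large $n$, with prior probability at least*

$$\exp\{-CJ(V^\kappa+\log n)-C\log^2n\},$$

*there is $\tilde g\ge0$ such that $\|\tilde g-g\|_1\le3/n$ and*

$$f_G\ge(1-\epsilon)\tilde g+\tfrac12\sum_i\epsilon_i\underline K_i.$$

*Proof.* List the coefficients of $(1-\epsilon)g$ and the numbers $\epsilon_i$ as $p_1,\dots,p_L$. Put

$$p_l'=(1-1/n)p_l+\frac1{nL},\qquad v_l^*=\frac{p_l'}{1-\sum_{j<l}p_j'}\in\Big[\frac1{nL},1\Big].$$

Each event $\{(1-1/n)v_l^*\le v_l\le v_l^*\}$ has probability at least $n^{-C}$. On their intersection, $w_l\ge(1-1/n)^2p_l$ for all $l\le L$.

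Require the atom corresponding to $\epsilon_i$ to lie in $\Theta_i$. These requirements together have probability at least $e^{-C\log^2n}$.

For a term $b_{\alpha,\beta}(F_m)f_m$ of $g$, require the corresponding atom $(\alpha',\beta',\omega')$ to satisfy

$$|\log(\alpha'/\alpha)|\le\tau,\qquad|\log(\beta'/\beta)|\le\tau,\qquad\omega_m'\ge1-\tau^2,$$

where $\tau=n^{-A}$ and $A$ is a large constant. This has probability at least $n^{-C}e^{-CV^\kappa}$.

By (S4), the change in $(\alpha,\beta)$ moves the kernel by at most $C\tau\sqrt V$ in $L^1$. For the change in $\omega$, note that $|H-F_m|\le\tau^2$ and $h\ge(1-\tau^2)f_m$. On $\{\tau\le F_m\le1-\tau\}$, this change multiplies the kernel by at least $1-CV\tau$. The complement has mass at most

$$2P\{\mathrm{Beta}(c_0,V)<\tau\}\le C(V\tau)^{c_0},$$

by the stochastic ordering of beta laws. For large $A$, each kernel therefore moves by at most $1/n$ in $L^1$. Let $\tilde g$ be $(1-1/n)^2$ times the mixture of the perturbed kernels with the coefficients of $g$, and apply (S5). ∎

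Since $x\log x\le(x-1)(1+\log x)$ for $x\ge1$, on any set $A$ where $f_0\le Lf$ with $L\ge1$ we have

$$\int_Af_0\log(f_0/f)\le(1+\log L)\int_A(f_0-f)_+.\tag{S6}$$

**Lemma S8.** *Let $f_0$ be a finite normal mixture. Let $g$ be a $(J,V)$-mixture with $J\le n$, $1\le V\le n^{C_0}$ and $\|f_0-g\|_1\le\xi$. Then, for large $n$,*

$$R_n\le C\{n\xi\log n+J(V^\kappa+\log n)+\log^2n\}.$$

*Proof.* Dividing $g$ by $\max(1,\int g)$ at most doubles $\xi$. Fix $i$ so large that $f_0\le C\underline K_i$. Apply Lemma S7 with $\epsilon_i=1/n$ and the other weights zero. On the resulting event, $f_0\le Cnf_G$ and $\int(f_0-f_G)_+\le2\xi+C/n$. Now use (S6) and (S2). ∎

The last lemma is a standard testing argument, with a stick-breaking sieve of the kind used by Shen, Tokdar and Ghosal (2013).

**Lemma S9.** *Let $0<b<1$ and suppose $R_n=o(n^b)$. Put $b'=b$ if $\kappa>0$ and $b'=2b$ if $\kappa=0$. For a sufficiently large $A$, with probability tending to one,*

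$$\Pi_n\{d_H^2(f_G,f_0)>An^{b'-1}\log n\}\le\exp(-n^b/2).$$

*Proof.* Put $r=n^b$ and $J=\lceil r\rceil$. Let $V=n^{1/\kappa}$ if $\kappa>0$, and $V=n^r$ if $\kappa=0$. Let $\mathcal S$ be the event that $\sum_{l>J}w_l\le1/n$ and that the first $J$ atoms have $\nu\le V$ and all of $\alpha,\beta,\omega_1,\dots,\omega_M$ at least $e^{-n}$. The variable $-\log\sum_{l>J}w_l$ is gamma with shape $J$ and rate $\psi$. Hence, for large $n$,

$$\Pi(\mathcal S^c)\le\frac{(\psi\log n)^J}{J!}+J\{Ce^{-cn}+G_0(\nu>V)\}\le e^{-2r}.$$

Changing each $\log\omega_m$ by at most $\tau$ changes $\log K$ by at most $(\nu+3)\tau$. Discretize the logarithms of the parameters with mesh $1/(nV)$, and the first $J$ weights with mesh $1/(nJ)$. Together with (S4), this splits the densities arising from $\mathcal S$ into $N$ sets of $L^1$ diameter at most $C/n$, where

$$\log N\le CJ\log(nV)\le Cn^{b'}\log n.$$

Their Hellinger diameters are at most $Cn^{-1/2}$.

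Put $e_n^2=An^{b'-1}\log n$. We use the Le Cam–Birgé tests (Ghosal, Ghosh and van der Vaart, 2000, Section 7): if a Hellinger ball of radius $e_n/4$ contains a density at distance at least $e_n$ from $f_0$, then $f_0$ can be tested against the whole ball with both error probabilities at most $e^{-cne_n^2}$, where $c$ is universal. The maximum $\phi_n$ of at most $N$ such tests satisfies $E\phi_n\to0$ for large $A$. By Fubini's theorem,

$$E\big[(1-\phi_n)Z_n\Pi_n\{d_H>e_n\}\big]\le e^{-cne_n^2}+\Pi(\mathcal S^c)\le2e^{-2r}.$$

By (S1), $P(Z_n<e^{-r})\to0$. Markov's inequality completes the proof. ∎

## S4 Proofs of the results of Section 4

We first show that, for every finite normal mixture and every $\kappa\ge0$,

$$R_n\le n^{\gamma+o(1)}\qquad\text{under }\mathrm{DP}_\kappa.\tag{S7}$$

Lemma S5 applies to $f_0$ and a widest expert, with $\lambda_\pm=\lambda=s_+^2/s_0^2$. Note that $\gamma=\kappa/(\kappa+\lambda)$. Take $V=n^{1/(\kappa+\lambda)}$ and $\delta$ small. Lemma S8 gives

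$$R_n\le C\big\{nV^{-\lambda+\delta}\log n+V^{3\delta}(V^{\kappa(1+2\delta)}+\log n)+\log^2n\big\}\le n^{\gamma+O(\delta)}.$$

Letting $\delta\to0$ proves (S7).

**Proof of Theorem 4.1.** By reflection, assume the exposed component has mean at least $\max_ma_m$. Let $a_0$ be the largest mean among the components with standard deviation $s_0$. Then every expert has either $a_m<a_0$, or $a_m=a_0$ and $s_m>s_0$. As $y\to\infty$, for some $w>0$,

$$\bar F_0(y)=w\,\bar\Phi\big((y-a_0)/s_0\big)\{1+O(e^{-cy})\}.\tag{S8}$$

Choose $s_*>s_0$ smaller than $s_m$ for every expert with $a_m=a_0$, and let $F_*=\mathcal N(a_0,s_*^2)$. Fix a small $\delta>0$ and set

$$V=n^{(\gamma+\delta)/\kappa},\qquad y_1=\{2s_+^2(\gamma+2\delta)\kappa^{-1}\log n\}^{1/2}.$$

Let $x=-\log\bar F_*(y_1)$, and let $y_2,y_3$ correspond to $x+1,x+2$ on the same scale. We check the conditions of Lemma S2 for large $n$.

- Condition (a) follows from the convexity statement in Lemma S3.
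- Condition (b) holds with $\eta=c(\log n)^{-2}$. This follows from the second statement of Lemma S3, since $x\asymp\log n$ and the error in (S8) is $o((\log n)^{-2})$.
- Condition (c) holds because $V\max_m\bar F_m(y_1)=n^{-\delta/\kappa+o(1)}$.

Since $y_3\sim y_1$ and $\lambda\gamma/\kappa=1-\gamma$, we have $p=n^{\gamma-1-2\lambda\delta/\kappa+o(1)}$. For small $\delta$ this gives $n^{-2}\le p\eta/12$. Thus every $G$ with $G(\nu>V)\le n^{-2}$ satisfies

$$\min\Big\{d_H^2(f_G,f_0),\ \sup_y|F_G(y)-F_0(y)|\Big\}\ge n^{\gamma-1-3\lambda\delta/\kappa}.\tag{S9}$$

For (i), fix a large $n$. If $R_n>n^\gamma$, there is nothing to prove. Otherwise, Lemma S1 shows that for each $t<n$, with probability at least $1/2$, (S9) applies to $\hat G_t$. Since $KL\ge d_H^2$, summing over $t$ gives $R_n\ge\frac12n^{\gamma-3\lambda\delta/\kappa}$. As $\delta$ is arbitrary, (i) follows.

For (ii), the order of $R_n$ follows from (i) and (S7). The upper Hellinger bound follows from Lemma S9 with $b$ slightly larger than $\gamma$. By (S7) and Lemma S1, $\hat G_n(\nu>V)\le n^{-3}$ with probability tending to one. On this event, (S9) applies to $\hat G_n$, which gives the bound on $D_n$. On the same event, Markov's inequality gives $\Pi_n\{G(\nu>V)>n^{-2}\}\le1/n$, and (S9) gives the lower Hellinger bound. ∎

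**Proof of Theorem 4.2.** If $\kappa=0$, then $\gamma=0$ and (S7) gives $R_n\le n^{o(1)}$. If every component is bracketed, apply Lemma S6 to each component and add the approximations with the mixture weights. Lemma S8 then gives $R_n\le n^{(1+\kappa)\varepsilon+o(1)}$ for every small $\varepsilon>0$.

In both cases, Lemma S9 with arbitrarily small $b$ gives the posterior statement. It also gives the bound on $D_n$, because

$$D_n\le\int d_H(f_G,f_0)\,\Pi_n(dG)$$

and the exceptional posterior mass is at most $\exp(-n^b/2)$. ∎

**Proof of Theorem 4.3.** *Lower bounds.* The substitution $r=1+y^2$ shows that $\bar F_0(y)\sim CT(1+y^2)$ as $y\to\infty$, where

$$T(z)=\int_z^\infty r^{-d/2-1}\{2+\cos(2d\log r)\}\,dr.$$

With $\varrho=e^{\pi/d}$ we have $T(\varrho z)=\varrho^{-d/2}T(z)$. At a point where $\sin(2d\log r)=-1$, the derivative of the integrand is $(d-2)r^{-d/2-2}>0$. So $T$ is strictly concave on some interval. There are therefore equally spaced points $0<z_1<z_2<z_3$ with

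$$T(z_2)>\{T(z_1)T(z_3)\}^{1/2}.$$

Take $F_*=\mathcal N(a_*,1)$ with $a_*>\max_ma_m$. Let $j$ be the least integer with $\varrho^j\ge A\log n$, and define $y_i$ by $-\log\bar F_*(y_i)=\varrho^jz_i/2$. Then $1+y_i^2\sim\varrho^jz_i$, so

$$\varrho^{jd/2}\bar F_0(y_i)\to CT(z_i).$$

For large $n$, condition (a) of Lemma S2 holds by Lemma S3, and condition (b) holds with a fixed $\eta>0$. With $V=n^{2/\kappa}$, condition (c) holds if the constant $A$ is large enough. Moreover $p\asymp(\log n)^{-d/2}$.

If $R_n\le Cn$, Lemma S1 shows that $\hat G_t(\nu>V)\le n^{-3}$ with probability $1-O(1/n)$, for each $t\le n$. On that event, Lemma S2 bounds both $KL(f_0,\hat f_t)$ and $D_t$ below by $c(\log n)^{-d/2}$. Summing over $t<n$ proves (i), which is trivial when $R_n>n$. The claim about $D_n$ in (ii) follows once the upper bound on $R_n$ is proved.

*Upper bound.* Let $\delta=1/\{16(1+\kappa)\}$, and let $q(u)=(f_0/f_1)(F_1^{-1}(u))$. This function tends to infinity at both endpoints. Where $q\le n^\delta$, we have $|y|=O(\sqrt{\log n})$ and $1/f_1=q/f_0\le n^{\delta+o(1)}$. Hence $\min(q,n^\delta)$ extends to a function on $[0,1]$ with Lipschitz constant at most $n^{2\delta+o(1)}$.

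Its Bernstein polynomial of degree $N=\lceil n^{8\delta}\rceil$ approximates it uniformly within $n^{-\delta}$. After normalizing if necessary, we obtain an $(N+1,N+1)$-mixture $g$ with $\int g\le1$ and

$$\|g-\min(f_0,n^\delta f_1)\|_1\le2n^{-\delta}.$$

Choose $t_n=c\sqrt{\log n}$ so that $f_0\le n^\delta f_1$ on $[-t_n,t_n]$. Apply Lemma S7 with $\epsilon_i=2^{-id}$ for $t_n/2\le2^i\le n$, and $\epsilon_i=0$ otherwise. Then $\epsilon\asymp t_n^{-d}$, and the resulting event has prior probability at least $\exp(-C\sqrt n\log n)$. On this event, $f_G\ge n^{-C}e^{-Cy^2}$ everywhere. Split $KL(f_0,f_G)$ into three parts.

- On $|y|\le t_n$, apply (S6) to $f_G/(1-\epsilon)\ge\tilde g$ with $L=n^C$. The contribution is at most $2\epsilon+Cn^{-\delta}\log n$.
- On $t_n<|y|\le n$, take $i$ with $2^i\le|y|<2^{i+1}$. Then $f_G\ge\epsilon_i\underline K_i/2\ge c2^{-i(d+1)}\ge cf_0$. The contribution is at most $Ct_n^{-d}$.
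- On $|y|>n$, the contribution is at most $C\int_{|y|>n}y^2f_0\le Cn^{2-d}$.

Thus $KL(f_0,f_G)\le C(\log n)^{-d/2}$ on this event, and (S2) gives $R_n\le Cn(\log n)^{-d/2}$. ∎
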